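\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\title{A Short Proof of the Identifiability Scaling Laws\\ for Bilinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear inverse problem asks for two vectors, up to scaling, given their image under a bilinear map. The scaling laws of Choudhary and Mitra bound the probability that a random pair is not identifiable, in terms of the complexity of the rank two null space of the lifted map. We give a short, self-contained proof of stronger bounds for all three of their input ensembles: uncorrelated, Bernoulli and Gaussian. The Bernoulli and Gaussian laws both come from one fact, that the squared length of a standard Gaussian vector in the plane is exponentially distributed. No relaxed events, perturbation bounds for projections or Chernoff optimizations are needed. We also show that the Gaussian law, as originally printed, is false when its tolerance parameter is very close to one. We recover it under a restriction that is exact in an example and that includes every case in which the original argument is valid.
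\end{abstract}

\section{Introduction}

This paper concerns identifiability in bilinear inverse problems (BIPs), that is, whether the output of a bilinear map determines both inputs up to a scalar. Blind linear deconvolution shows what can go wrong. The identity
\[
(1,1)\star(6,5,1)=(6,11,6,1)=(2,1)\star(3,4,1)
\]
gives two explanations $(x,y)$ and $(x',y')$ of one observation. The measurements cannot see the rank two matrix $xy^T-x'y'^T$, whose column space contains $x$ and whose row space contains $y$.

Choudhary and Mitra~\cite{CM} built a general theory on this observation. If the invisible rank two matrices have few column and row spaces, then independent random inputs are unlikely to lie in them. The main results of~\cite{CM}, Theorems~3--5, make this quantitative. Our purpose is to prove these scaling laws more simply.

\subsection{Contributions}
\begin{enumerate}
\item We derive the Bernoulli and Gaussian laws together from a single exponential random variable. Its tail gives the Gaussian estimate exactly. Its integrated tail gives the Bernoulli estimate, once the Bernoulli vector is realized as the signs of the Gaussian one. The whole argument is in Appendices~\ref{app:tube} and~\ref{app:main}.
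\item The resulting bounds (Theorems~\ref{thm:finite} and~\ref{thm:main}) have no tolerance parameter, and Theorem~\ref{thm:main} improves both exponents. They imply Theorem~3, Corollary~3 and Theorem~4 of~\cite{CM} in full.
\item They imply Theorem~5 of~\cite{CM}, with its printed constant, whenever its parameter $\delta$ satisfies $1-\delta>2/(e^2mn)$, where $m,n$ are the input dimensions. Without a restriction that theorem is false (Section~\ref{sec:counter}).
\end{enumerate}

\subsection{Related Work}

The model, the deterministic criterion, the complexity measures and the union bound over subspaces all come from~\cite{CM}, which contains the only earlier proof of these laws known to us. Later work has mostly asked different questions. Li, Lee and Bresler~\cite{LLB1} treat identifiability up to a transformation group. Riegler, Stotz and B\"olcskei~\cite{RSB} and Li, Lee and Bresler~\cite{LLB2} obtain sample complexities from covering arguments, and Kech and Krahmer~\cite{KK} obtain optimal ones by algebraic geometry. The measurements in \cite{RSB,LLB2,KK} are generic or random, whereas here the map is fixed.

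Our probabilistic tools are classical. The Gaussian identity in Lemma~\ref{lem:tube} is a form of Archimedes' theorem on the sphere and the cylinder in higher dimensions; see~\cite{CDH}. Comparing signs with Gaussians by Jensen's inequality is a standard device~\cite[Ch.~4]{LT}. Extracting a tail bound from such a comparison by a truncated power is an idea of Eaton~\cite{Eaton} and Pinelis~\cite{Pinelis}. Pinelis's inequality, which takes considerably more work, would improve the rate $1/\pi$ in Lemma~\ref{lem:tube} to $1/2$. What we add is the use of these ideas to shorten the argument of~\cite{CM}. Our proofs do not rely on any of the cited results.

\subsection{Organization, Reading Guide and Notation}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} compares the two proofs, Section~\ref{sec:examples} tests the bounds on convolution, and Section~\ref{sec:concl} concludes. The proofs are in the appendices and do not depend on Sections~\ref{sec:disc} and~\ref{sec:examples}.

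We write $\|\cdot\|$ for the Euclidean norm and $\mathcal{C}(X)$, $\mathcal{R}(X)$ for the column and row spaces of $X$. A \emph{plane} is a two-dimensional linear subspace. For a plane $V\subseteq\R^d$ with orthogonal projection $P_V$, the \emph{tube} of width $\eta$ around $V$ is
\[
V^{\eta}=\{w\in\R^d:\ \|w-P_Vw\|\le\eta\|w\|\}.
\]
A \emph{Gaussian vector} has independent standard normal entries. A \emph{Bernoulli vector} has independent entries uniform on $\{-1,1\}$. Logarithms are natural.

\section{System Model}\label{sec:model}

\subsection{Bilinear Maps and Identifiability}

Fix a bilinear map $S:\R^m\times\R^n\to\R^q$ and a set $\mathcal{K}\subseteq\R^m\times\R^n$ of admissible inputs. A pair $(x,y)\in\mathcal{K}$ is \emph{identifiable} if every pair in $\mathcal{K}$ with the same image has the form $(\alpha x,y/\alpha)$ with $\alpha\ne0$.

\subsection{Lifting}

Let $\mathscr{S}:\R^{m\times n}\to\R^q$ be the linear map with $\mathscr{S}(xy^T)=S(x,y)$. Let $\mathcal{K}'$ be any set of matrices whose members of rank at most one are exactly the products $xy^T$ with $(x,y)\in\mathcal{K}$. The \emph{restricted rank two null space}, with zero removed, is
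\[
\mathcal{X}=\{X\in\mathcal{K}'-\mathcal{K}':\ \mathscr{S}(X)=0,\ 1\le\operatorname{rank}X\le2\}.
\]
As in Theorems~2--5 of~\cite{CM}, we assume throughout that $\mathcal{X}$ contains no matrix of rank one. Thus $\mathcal{C}(X)$ and $\mathcal{R}(X)$ are planes for every $X\in\mathcal{X}$. The \emph{failure set} is
\begin{equation}\label{eq:F}
\mathcal{F}=\bigcup_{X\in\mathcal{X}}\mathcal{C}(X)\times\mathcal{R}(X).
\end{equation}
If $\mathcal{X}$ is empty, so is $\mathcal{F}$ and there is nothing to bound. We therefore assume $\mathcal{X}\neq\emptyset$, which forces $m,n\ge2$.

\section{Identifiability Results}\label{sec:results}

\subsection{Deterministic Instance Identifiability}

The scaling laws estimate the probability of the following sufficient condition, which is Theorem~2 of~\cite{CM}.

\begin{proposition}\label{prop:det}
Let $(x,y)\in\mathcal{K}\setminus\mathcal{F}$ with $xy^T\ne0$. Then $xy^T$ is the only matrix of rank at most one in $\mathcal{K}'$ with image $S(x,y)$. In particular, $(x,y)$ is identifiable.
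\end{proposition}
\begin{IEEEproof}
Appendix~\ref{app:det}.
\end{IEEEproof}

\subsection{A Random Rank One Model}

From now on $x\in\R^m$ and $y\in\R^n$ are independent random vectors which are almost surely nonzero and satisfy $(x,y)\in\mathcal{K}$. Put
\[
\Pf=\Pr\big((x,y)\in\mathcal{F}\big),
\]
read as an outer probability if $\mathcal{F}$ is not measurable. By Proposition~\ref{prop:det}, the input is identifiable with probability at least $1-\Pf$. We need one lemma.

\begin{lemma}\label{lem:tube}
Let $V\subseteq\R^d$ be a plane and $0<\eta<1$. A Gaussian vector $g$ and a Bernoulli vector $s$ in $\R^d$ satisfy
\[
\Pr(g\in V^\eta)=\eta^{d-2},\qquad
\Pr(s\in V^\eta)\le\exp\Big[1-\frac{d(1-\eta^2)}{\pi}\Big].
\]
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:tube}.
\end{IEEEproof}

\subsection{Random Instance Identifiability}

\subsubsection{Small Complexity}
When the union~\eqref{eq:F} has finitely many distinct terms, second moments suffice.

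\begin{theorem}\label{thm:finite}
Suppose that $(\mathcal{C}(X),\mathcal{R}(X))$ takes $f<\infty$ values as $X$ ranges over $\mathcal{X}$, and that $\E[xx^T]$ and $\E[yy^T]$ are identity matrices.
\begin{enumerate}
\item If the norm of each input is independent of its direction, then $\Pf\le4f/(mn)$.
\item If $\|x\|\ge r_x>0$ and $\|y\|\ge r_y>0$ almost surely, then $\Pf\le4f/(r_x^2r_y^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:finite}.
\end{IEEEproof}

Theorem~3 and Corollary~3 of~\cite{CM} are these two bounds weakened by a factor $1/(1-\delta)$, with $0<\delta<1$.

\subsubsection{Large or Infinite Complexity}
In general, counting is replaced by covering.

\begin{definition}
Matrices $Z_1,\dots,Z_N\in\R^{d\times2}$ form an \emph{$\epsilon$-cover} of a family of planes if each plane in the family has an orthonormal basis $U\in\R^{d\times2}$ such that, for some $k$, both columns of $U-Z_k$ have norm at most $\epsilon$.
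\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/\sqrt2$. Suppose that $\{\mathcal{C}(X):X\in\mathcal{X}\}$ and $\{\mathcal{R}(X):X\in\mathcal{X}\}$ have $\epsilon$-covers of sizes $N_c$ and $N_r$. Then
\begin{align}
\Pf&\le N_cN_r\exp\Big[2-\frac{(m+n)(1-2\epsilon^2)}{\pi}\Big]&&\text{for Bernoulli inputs,}\label{eq:B}\\
\Pf&\le N_cN_r\,(\sqrt2\,\epsilon)^{m+n-4}&&\text{for Gaussian inputs.}\label{eq:G}
\end{align}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:main}.
\end{IEEEproof}

In~\cite{CM}, planes are identified with orthonormal bases, and these are covered by translates of the set of matrices with both columns of norm at most $\epsilon$. The centers of such a covering form an $\epsilon$-cover, whether one keeps a single basis of each plane or all of them. We may therefore take $H=\log(N_cN_r)$ to be the total metric entropy, written $p\log\Theta(1/\epsilon)$ in~\cite{CM}. Theorems~4 and~5 of~\cite{CM} are then the two parts of the next statement, except that condition~\eqref{eq:range} is absent there.

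\begin{corollary}\label{cor:CM}
In the setting of Theorem~\ref{thm:main}, let $0<\delta'<1-2\epsilon^2$ and $\delta=1-(\sqrt{1-\delta'}-\sqrt2\,\epsilon)^2$. For Bernoulli inputs,
\begin{equation}\label{eq:CMB}
\Pf<16\exp\Big[H-(m+n)\frac{1-\delta}{4}\Big].
\end{equation}
For Gaussian inputs,
\begin{equation}\label{eq:CMG}
\Pf<C\exp\Big[H-(m+n)\log\frac1{\sqrt\delta}\Big],\qquad
C=\Big(\frac{e^2mn(1-\delta)}{2\delta}\Big)^2,
\end{equation}
provided that
\begin{equation}\label{eq:range}
1-\delta>\frac{2}{e^2mn}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Appendix~\ref{app:cor}.
\end{IEEEproof}

Every fixed $\delta$ satisfies~\eqref{eq:range} once $mn$ is large. Theorem~\ref{thm:main} itself needs no such condition.

\section{Discussion}\label{sec:disc}

\subsection{Where the Proof Is Simpler}

The proof of the covering laws in~\cite[Apps.~J--N]{CM} has three components that are not needed here.
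\begin{enumerate}
\item \emph{Two separate Chernoff bounds.} The Gaussian bound there optimizes a product of chi-squared moment generating functions. The Bernoulli bound splits the event along a basis, compares two power series and optimizes again. We use the tail of one exponential variable and the integral of that tail, and nothing is optimized.
\item \emph{A perturbation lemma for projections.} We never compare two projections. A vector $Ua$ is simply approximated by $Z_ka$. For this reason the centers $Z_k$ need not be orthonormal.
\item \emph{Relaxed events.} The argument there first enlarges the failure event by a tolerance and then tracks how the cover changes that tolerance. We cover $\mathcal{F}$ itself, so $\epsilon$ is the only parameter.
\end{enumerate}
In the finite case the saving is smaller. We keep the trace computation of~\cite{CM} and drop the relaxation.

\subsection{The Role of $\delta$}

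In~\cite{CM} the tolerance is also interpreted as robustness, and this is not lost. Put $\eta=\sqrt2\,\epsilon$. Appendix~\ref{app:main} places each $\mathcal{C}(X)$ inside one of $N_c$ tubes $V^\eta$. Suppose only that $\|P_{\mathcal{C}(X)}x\|^2\ge(1-\delta')\|x\|^2$, and let $w$ be the unit vector along $P_{\mathcal{C}(X)}x$. Then
\[
\sqrt{1-\delta'}\,\|x\|\le\langle x,w\rangle=\langle P_Vx,w\rangle+\langle x,w-P_Vw\rangle\le\|P_Vx\|+\eta\|x\|,
\]
so $x\in V^{\sqrt\delta}$. The same holds for $y$ and $\mathcal{R}(X)$. Applying Lemma~\ref{lem:tube} with width $\sqrt\delta$ shows that Corollary~\ref{cor:CM} also holds for this relaxed failure event.

\subsection{Almost Sure Identifiability}

Suppose that $N_cN_r=O(\epsilon^{-p})$ as $\epsilon\to0$, with $p<m+n-4$. Letting $\epsilon\to0$ in~\eqref{eq:G} gives $\Pf=0$ for Gaussian inputs. The same limit in~\eqref{eq:CMG} requires $p<(m+n-4)/2$, because $\delta>\sqrt2\,\epsilon$.

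\section{Examples from Blind Deconvolution}\label{sec:examples}

Let $S$ be linear convolution, with no constraints and with Gaussian inputs. Identify vectors with polynomials in $t$, so that $S$ is multiplication. A product of nonzero polynomials is nonzero, so $\mathcal{X}$ contains no matrix of rank one.

\subsection{A Restriction on $\delta$ Is Necessary}\label{sec:counter}

Let $m=n\ge2$. Almost surely $x$ and $y$ are linearly independent. Then $xy^T-yx^T$ belongs to $\mathcal{X}$, and its column and row spaces both equal $\operatorname{span}(x,y)$. Hence $\Pf=1$. Now fix $\epsilon$ and let $\delta'$ increase to $1-2\epsilon^2$. Then $\delta\to1$ and $C\to0$, while $H$ is finite and fixed. So~\eqref{eq:CMG} fails for $\delta$ near one.

For $m=n=2$ the only plane is $\R^2$, and we may take $N_c=N_r=1$. Then~\eqref{eq:G} is an equality, and~\eqref{eq:CMG} reads $1<C\delta^2$, which holds if and only if~\eqref{eq:range} does.

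The gap in~\cite{CM} is in its Appendix~J. The Chernoff parameter chosen there is
\[
t^*=\frac{m-2}{2\delta m}-\frac1{m(1-\delta)}.
\]
Chernoff's inequality requires $t^*\ge0$, that is, $1-\delta\ge2/m$. This is more restrictive than~\eqref{eq:range}, so Corollary~\ref{cor:CM} includes every case in which that argument is valid.

\subsection{The Gaussian Exponent Cannot Be Raised in General}

Let $m=2$ and let $n$ be even. A matrix with rows $r_1,r_2$ is mapped to $r_1+tr_2$. The members of $\mathcal{X}$ therefore have column space $\R^2$ and row space $\operatorname{span}(v,tv)$, where $v$ ranges over the nonzero polynomials of degree at most $n-2$ (compare~\cite[Prop.~2]{CM}). Gram--Schmidt gives a basis depending smoothly on $v/\|v\|$, which lies on a sphere of dimension $n-2$. So we may take $N_cN_r=O(\epsilon^{-(n-2)})$.

Almost surely $y$ has odd degree $n-1$ and hence a real linear factor. It then lies in one of these row spaces, and $\Pf=1$. Thus the exponent $m+n-4=n-2$ in~\eqref{eq:G} cannot be increased.

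\section{Conclusions}\label{sec:concl}

A cover of the rank two null space confines the ambiguous inputs of a BIP to finitely many products of tubes around planes. One exponential random variable controls the measure of a tube for both Gaussian and Bernoulli inputs. These two observations give the covering laws of Choudhary and Mitra with better exponents, and with a corrected parameter range in the Gaussian case.

\begin{thebibliography}{9}
\bibitem{CM} S.~Choudhary and U.~Mitra, ``Identifiability scaling laws in bilinear inverse problems,'' arXiv:1402.2637, 2014.
\bibitem{LLB1} Y.~Li, K.~Lee, and Y.~Bresler, ``A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models,'' arXiv:1501.06120, 2015.
\bibitem{RSB} E.~Riegler, D.~Stotz, and H.~B\"olcskei, ``Information-theoretic limits of matrix completion,'' arXiv:1504.04970, 2015.
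\bibitem{LLB2} Y.~Li, K.~Lee, and Y.~Bresler, ``Identifiability and stability in blind deconvolution under minimal assumptions,'' arXiv:1507.01308, 2015.
\bibitem{KK} M.~Kech and F.~Krahmer, ``Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems,'' arXiv:1603.07316, 2016.
\bibitem{CDH} V.~Coll, J.~Dodd, and M.~Harrison, ``The Archimedean projection property,'' \emph{Adv. Geom.}, vol.~17, 2017.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Eaton} M.~L. Eaton, ``A probability inequality for linear combinations of bounded random variables,'' \emph{Ann. Statist.}, vol.~2, pp.~609--614, 1974.
\bibitem{Pinelis} I.~Pinelis, ``Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition,'' \emph{Ann. Statist.}, vol.~22, pp.~357--368, 1994; arXiv:math/0701806.
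\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

We repeat the argument of~\cite{CM} for completeness. If $x'y'^T\in\mathcal{K}'$ differs from $xy^T$ and has the same image, then $X=xy^T-x'y'^T$ lies in $\mathcal{X}$. The plane $\mathcal{C}(X)$ is contained in $\operatorname{span}(x,x')$, so it equals that span and contains $x$. Likewise $y\in\mathcal{R}(X)$. Hence $(x,y)\in\mathcal{F}$, a contradiction. Finally, a nonzero matrix $xy^T$ determines its factors up to scaling.

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Put $T=\frac12\|P_Vg\|^2$. Polar coordinates in $V$ give
\begin{equation}\label{eq:exp}
\Pr(T\ge t)=\int_{\sqrt{2t}}^\infty re^{-r^2/2}\,dr=e^{-t}\qquad(t\ge0).
\end{equation}

\emph{Gaussian vector.} The case $d=2$ is trivial. Otherwise let $h\in\R^{d-2}$ list the coordinates of $g$ in an orthonormal basis of $V^\perp$. It is a Gaussian vector independent of $T$. We have $g\in V^\eta$ exactly when $\|h\|^2\le\eta^2(2T+\|h\|^2)$, that is, when $T\ge\frac12(\eta^{-2}-1)\|h\|^2$. Conditioning on $h$ and using~\eqref{eq:exp},
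\[
\Pr(g\in V^\eta)=\E\,e^{-(\eta^{-2}-1)\|h\|^2/2}
=\Big(\frac1{\sqrt{2\pi}}\int_{\R}e^{-u^2/(2\eta^2)}\,du\Big)^{d-2}=\eta^{d-2}.
\]

\emph{Bernoulli vector.} Take $s$ to be the vector of signs of $g$. The magnitudes $|g_i|$ are independent of $s$ and have mean $\sqrt{2/\pi}$, so $\E[g\mid s]=\sqrt{2/\pi}\,s$. Put $b=d(1-\eta^2)/\pi-1$. On the event $A=\{s\in V^\eta\}$ we have $\|P_Vs\|^2\ge(1-\eta^2)d$, so on $A$ Jensen's inequality gives
\[
\E[T\mid s]\ge\tfrac12\big\|P_V\E[g\mid s]\big\|^2=\frac{\|P_Vs\|^2}{\pi}\ge b+1 .
\]
The event $A$ is determined by $s$, and $\Pr(T\ge t)\le e^{-t}$ for all real $t$. Therefore
\[
\Pr(A)\le\E\big[(T-b)\mathbf{1}_A\big]\le\E\max(T-b,0)=\int_b^\infty\Pr(T\ge t)\,dt\le e^{-b}.
\]

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

For any plane $V\subseteq\R^m$,
\[
\E\big[\|x\|^2\mathbf{1}_{\{x\in V\}}\big]\le\E\|P_Vx\|^2=\operatorname{tr}\big(P_V\E[xx^T]\big)=2.
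\]
In the first case the left side equals $m\Pr(x\in V)$, because $\E\|x\|^2=m$ and the event depends only on the direction of $x$. In the second case it is at least $r_x^2\Pr(x\in V)$. So $\Pr(x\in V)$ is at most $2/m$ or $2/r_x^2$, respectively, and similarly for $y$. Multiply the two bounds, using independence, and sum over the $f$ distinct terms of~\eqref{eq:F}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eta=\sqrt2\,\epsilon$. For each matrix $Z_k$ in the cover of the column spaces, choose a plane $V_k$ containing its columns. Given $X\in\mathcal{X}$, take an orthonormal basis $U$ of $\mathcal{C}(X)$ and an index $k$ such that both columns of $U-Z_k$ have norm at most $\epsilon$. For every $a\in\R^2$,
\[
\|Ua-Z_ka\|\le\epsilon\,(|a_1|+|a_2|)\le\eta\|a\|=\eta\|Ua\|.
\]
Since $Z_ka\in V_k$, this shows $\mathcal{C}(X)\subseteq V_k^\eta$. In the same way, each $\mathcal{R}(X)$ lies in one of $N_r$ tubes $W_l^\eta$. Thus $\mathcal{F}\subseteq\bigcup_{k,l}V_k^\eta\times W_l^\eta$, and by independence
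\[
\Pf\le\sum_{k=1}^{N_c}\sum_{l=1}^{N_r}\Pr(x\in V_k^\eta)\Pr(y\in W_l^\eta).
\]
Lemma~\ref{lem:tube}, with $d=m$ and $d=n$, now gives~\eqref{eq:B} and~\eqref{eq:G}.

\section{Proof of Corollary~\ref{cor:CM}}\label{app:cor}

With $\eta=\sqrt2\,\epsilon$ we have $0<\sqrt{1-\delta'}-\eta<1-\eta$. Hence $1-\delta<(1-\eta)^2<1-\eta^2$, that is, $2\epsilon^2<\delta$. Now~\eqref{eq:B} implies~\eqref{eq:CMB}, because $e^2<16$ and $\pi<4$. Likewise~\eqref{eq:G} gives
\[
\Pf\le\delta^{-2}\,e^H\delta^{(m+n)/2}
\]
for every admissible $\delta$. Condition~\eqref{eq:range} says exactly that $\delta^{-2}<C$, so~\eqref{eq:CMG} follows.

\end{document}
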